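# A Sharp Length Threshold for Learning Dirichlet Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to learn a Dirichlet prior from a corpus is to maximize the Dirichlet-multinomial likelihood. This function is not concave, and local methods can fail when the documents have different lengths. We determine how different the lengths may be. The threshold for the ratio of the longest to the shortest length is $\rho_*=(4+\sqrt7)/6\approx1.1076$. Suppose all lengths lie in $[n,\rho_*n-C]$, where $C$ is an absolute constant. Then, for every vocabulary and every corpus, the likelihood has at most one critical point. An explicit statistic decides whether it exists, and Minka's fixed-point iteration then finds it from every starting point. For every $\rho>\rho_*$ and all large $n$, these conclusions fail for some corpus with lengths in $[n,\rho n]$.

**Keywords:** Dirichlet-multinomial model, Empirical Bayes, Spurious local maximum, Likelihood equation, Real root classification

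## 1. Introduction

**Background.** We study the positive solutions of the likelihood equations

$$
\mathbb E\sum_{j=0}^{X_i-1}\frac1{\alpha_i+j}=\mathbb E\sum_{j=0}^{N-1}\frac1{A+j},\qquad i=1,\dots,K. \tag{1.1}
$$

Here $X=(X_1,\dots,X_K)$ is the vector of word counts of a document, $N=\sum_iX_i$ is its length, and $\mathbb E$ is the average over a corpus. The unknowns $\alpha_i$ are the parameters of a Dirichlet prior, and $A=\sum_i\alpha_i$. The solutions are the critical points of the Dirichlet-multinomial likelihood. This likelihood is maximized when one smooths language models (MacKay and Peto, 1995), models word burstiness (Madsen et al., 2005), or learns the hyperparameters of topic models (Wallach, 2008).

As the data vary, solutions can appear by splitting from a multiple root or by arriving from infinity. This is the usual viewpoint of real root classification (Lazard and Rouillier, 2007; Rodriguez and Tang, 2017). For (1.1), the points with $A=\infty$ are the multinomial distributions, and they can trap a learning algorithm.

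**Example 1.1.** Take seven documents $(2,0)$, seven documents $(0,2)$ and five documents $(3,3)$. For each $A$, the best parameter is $\alpha_1=\alpha_2=A/2$. The derivative of the total log-likelihood with respect to $1/A$ equals $-1$ at $A=\infty$, so there is a local maximum at infinity. However, the likelihood at $\alpha=(1,1)$ is larger by the factor $(4/3)^{14}(16/35)^5>1$. So (1.1) has at least two positive solutions.

**Challenge.** If the word probabilities of each document are observed, the log-likelihood is concave (Ronning, 1989). For counts it is not. Good (1965) conjectured unimodality for a symmetric prior. Levin and Reeds (1977) proved this, together with a version for several samples and an asymmetric prior. In those results the mean $\alpha/A$ is fixed and only $A$ varies. The algorithms in use (Minka, 2000; Wallach, 2008; Sklar, 2014) learn all $K$ parameters from documents of different lengths. We know of no published guarantee of global optimality in that setting. By Example 1.1, any such guarantee needs a hypothesis.

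**Problem Statement.** For which ranges $[n,m]$ does (1.1) have at most one positive solution, for every $K$ and every corpus with lengths in $[n,m]$?

**Contribution.** We determine the largest admissible $m$ up to $o(n)$. Let $\rho_*=(4+\sqrt7)/6$, the larger root of $\rho^2-\frac43\rho+\frac14$.

- (a) If $m\le\rho_*n-C$, there is at most one positive solution. We classify the corpora that have one; see Theorem 2.2.
- (b) The constant $\rho_*$ cannot be increased. Three distinct documents, with multiplicities, give a counterexample; see Theorem 2.3.
- (c) Global convergence of Minka's iteration has the same threshold; see Corollary 3.1.

We use two ideas from earlier work. One is to count sign changes under a Laplace transform, as Levin and Reeds do. The other is to prove uniqueness by showing that every critical point is a strict local maximum (Mäkeläinen et al., 1981). Two difficulties remain.

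- Different words have different scales $\alpha_i$. We prove a comparison lemma that moves all of them to the scale $A$, which removes the dependence on $K$.
- The content of a document may depend arbitrarily on its length. We therefore bound the Hessian by a dual certificate with a separate multiplier for each length.

**Structure of the Paper.** In Section 2 we state and prove the two theorems. In Section 3 we apply them to the fixed-point iteration. Section 4 lists remaining questions.

## 2. Theorem

We state the results in Section 2.1 and prove them in Sections 2.2 and 2.3.

### 2.1 The Length Threshold

**Definition 2.1.** A *corpus* is a finite set of vectors in $\mathbb Z_{\ge0}^K$ with positive weights summing to one. We require that every word occurs and that some document contains two different words. Rational weights correspond to an ordinary list of documents with repetitions.

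Put $p=\alpha/A$ and $\theta=1/A$. Up to a constant, the average log-likelihood is

$$
\ell(p,\theta)=\mathbb E\Big[\sum_i\sum_{j=0}^{X_i-1}\log(p_i+j\theta)-\sum_{j=0}^{N-1}\log(1+j\theta)\Big].
$$

We allow $\theta=0$. If $Z$ is the number of different words in $X$, then $\mathbb EZ>1$ and

$$
\ell\le \text{const}+\sum_i\mathbb P(X_i>0)\log p_i-(\mathbb EZ-1)\log(1+\theta).
$$

So the superlevel sets of $\ell$ are compact. The Hessian in $p$ is negative definite. Hence the maximizer in $p$ is unique, and the *profile* $L(\theta)=\max_p\ell(p,\theta)$ is analytic on $[0,\infty)$ and tends to $-\infty$. Positive solutions of (1.1) correspond bijectively to critical points $\theta>0$ of $L$.

At $\theta=0$ the maximizer is $\hat p=\mathbb EX/\mathbb EN$. Define the *dispersion*

$$
D:=L'(0)=\sum_i\frac1{\hat p_i}\,\mathbb E\binom{X_i}2-\mathbb E\binom N2 .
$$

**Theorem 2.2.** *There is an absolute constant $C$ with the following property. Let $n,m$ be integers with $2\le n\le m\le\max\{n,\rho_*n-C\}$. Consider any corpus with lengths in $[n,m]$.*

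- *(i) If $D>0$, then (1.1) has exactly one positive solution. It is the global maximizer, and the Hessian there is negative definite.*
- *(ii) If $D\le0$, then (1.1) has no positive solution, and $L$ is strictly decreasing.*

**Theorem 2.3.** *Let $\rho>\rho_*$. For all sufficiently large $n$, there are corpora of both of the following kinds, with rational weights and lengths in $[n,\rho n]$.*

- *(i) The corpus has three distinct documents and $D<0$, but the global maximum is attained at a finite $\alpha$ and exceeds $L(0)$. In particular, (1.1) has at least two positive solutions.*
- *(ii) The likelihood has a local maximum at a finite $\alpha$ that is not global.*

### 2.2 Proof of Theorem 2.2

Lemmas 2.4 and 2.6 reduce the theorem to the existence of a certificate. Lemmas 2.7 and 2.8 construct the certificate, provided one scalar inequality holds. Lemmas 2.9 and 2.10 prove that inequality.

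Let $\psi$ be the digamma function. For $\alpha>0$ and real $x\ge0$, define

$$
\chi(\alpha,x)=\frac x\alpha,\qquad y(\alpha,x)=\psi(\alpha+x)-\psi(\alpha),\qquad \mu(\alpha,x)=\alpha\big(\psi'(\alpha)-\psi'(\alpha+x)\big).
$$

For integer $x$ we have $y=\sum_{j<x}(\alpha+j)^{-1}$ and $\mu=\alpha\sum_{j<x}(\alpha+j)^{-2}$. Put $U=\chi-y$ and $V=y-\mu$. Both vanish at $x=0$ and $x=1$.

**Lemma 2.4.** *Let $0<\alpha<A$ and $x>1$. There is $x'>1$ such that*

$$
U(A,x')=U(\alpha,x),\qquad \chi(A,x')<\chi(\alpha,x),\qquad V(A,x')>V(\alpha,x).
$$

*Proof.* Use the coordinates $\delta=1/\alpha$ and $r=x/\alpha$. Put

$$
B(z)=\frac z{1-e^{-z}},\qquad \Lambda(s)=r-\frac{(1-e^{-rs})B(\delta s)}s .
$$

The integral representations of $\psi$ and $\psi'$ give

$$
U=\int_0^\infty e^{-s}\Lambda\,ds,\qquad V=\int_0^\infty(s-1)e^{-s}\Lambda\,ds .
$$

For $z>0$ we have $B(z)<e^z$ and $B'(z)>0$. So, for $r\ge\delta$,

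$$
\partial_r\Lambda=1-e^{-rs}B(\delta s)>0,\qquad \partial_\delta\Lambda=-(1-e^{-rs})B'(\delta s)<0 .
$$

For fixed $\delta$, the function $U$ increases from $0$ to $\infty$ on $r\ge\delta$. Each positive level set of $U$ is therefore a smooth graph $r(\delta)>\delta$ with $r'>0$. It remains to show that $dV/d\delta<0$ on this graph.

Along the graph, $d\Lambda/d\delta=(r'-R)\,\partial_r\Lambda$, where

$$
R=\frac{(1-e^{-xz})B'(z)}{1-e^{-xz}B(z)},\qquad z=\delta s,\quad x=r/\delta>1 .
$$

Suppose that $R$ is strictly increasing in $z$. The integral of $e^{-s}\,d\Lambda/d\delta$ is zero, so $d\Lambda/d\delta$ changes sign exactly once, from positive to negative, at some $s_0$. Then

$$
\frac{dV}{d\delta}=\int_0^\infty(s-s_0)e^{-s}\frac{d\Lambda}{d\delta}\,ds<0 .
$$

We now prove that $R$ is strictly increasing. The identity $B-1=(e^z-1)(1-B')$ gives

$$
\frac1R-1=\frac{B(z)-1}{z}\cdot\frac{z^2}{e^z-1-z}\cdot\frac{1-e^{-(x-1)z}}{(1-e^{-xz})B(z)} .
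$$

We bound the logarithmic derivative of each factor.

- The first factor equals $\frac12+\sum_{j\ge1}2z/(z^2+4\pi^2j^2)$. It is at least $1/2$ and has derivative at most $1/12$. Its logarithmic derivative is at most $1/6$.
- The reciprocal of the second factor is $\sum_{j\ge0}z^j/(j+2)!$. Term by term, its derivative is at least a third of itself. So the second factor has logarithmic derivative at most $-1/3$.
- The logarithmic derivative of the third factor is $[B(-(x-1)z)-B(-xz)-B(0)+B(-z)]/z$. This is nonpositive, because $B(z)=\frac z2+\frac z2\coth\frac z2$ is convex.

Thus $1/R$ is strictly decreasing. ∎

From now on we fix $A>0$ and write $\chi_x,y_x,\mu_x$ for the values at $(A,x)$.

**Definition 2.5.** A *certificate* for $(A,n,m)$ consists of numbers $\gamma_n,\dots,\gamma_m$ and a function $\eta:(0,\infty)\to\mathbb R$ such that, for all integers $N\in[n,m]$, all $\xi>0$ and all $x\in\{0\}\cup[1,\infty)$,

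$$
\eta(\xi)\le\xi^2+\gamma_N, \tag{2.1}
$$

$$
W:=\xi^2\mu_x-(2\xi-1)\mu_N-\eta(\xi)(y_x-y_N)+\gamma_N(\chi_x-\chi_N)\ge0. \tag{2.2}
$$

**Lemma 2.6.** *Let $\alpha$ solve (1.1) for a corpus with lengths in $[n,m]$, where $n\ge2$. If $(A,n,m)$ has a certificate, then the Hessian of $\ell$ at $\alpha$ is negative definite.*

*Proof.* In the coordinates $\alpha$, the Hessian is $-\operatorname{diag}(q_i)+q\mathbf 1\mathbf 1^\top$, where $q_i=\mathbb E\mu(\alpha_i,X_i)/\alpha_i$ and $q=\mathbb E\mu_N/A$. It is negative definite exactly when $\sum_iq/q_i<1$. With $\xi_i=\mathbb E\mu_N/\mathbb E\mu(\alpha_i,X_i)$, this condition reads $\sum_ip_i\xi_i<1$.

Note the identity

$$
\xi^2\mu-\eta y+\gamma\chi=(\xi^2-\eta+\gamma)\chi+(\eta-\xi^2)U-\xi^2V .
$$

By (2.1) and Lemma 2.4, inequality (2.2) remains true when $\mu_x,y_x,\chi_x$ are replaced by their values at $(\alpha_i,x)$. It becomes strict if $x>1$. For $x\in\{0,1\}$, we take $x'=x$ in this comparison.

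Put $x=X_i$ and $\xi=\xi_i$, multiply by $p_i$, sum over $i$, and average over the corpus. The terms with $\eta$ cancel by (1.1). The terms with $\gamma_N$ cancel in each document, since $\sum_ip_iX_i/\alpha_i=N/A$. What remains is

$$
\mathbb E\mu_N\cdot\sum_ip_i(1-\xi_i)\ge0,
$$

with strict inequality if some count is at least $2$. Such a count exists. Otherwise, multiplying (1.1) by $\alpha_i$ and summing would give $\mathbb EN=\mathbb E\sum_{j<N}A/(A+j)<\mathbb EN$. ∎

Next we study the curve $x\mapsto(\chi_x,y_x,\mu_x)$. For $x>0$, define

$$
w=\frac{dy}{d\chi}=A\psi'(A+x),\qquad T=\frac{d\mu}{dy}=-A\frac{\psi''}{\psi'}(A+x),\qquad \nu=\frac Tw,
$$

$$
\tau=\frac\mu y,\quad \sigma=\frac\chi y,\quad v=1-\tau,\quad k=\tau-T,\quad J=\frac{k}{1-w\sigma},\quad f=T+J=\tau+wJ\sigma .
$$

We use the following inequality of Alzer and Wells (1998): on $(0,\infty)$,

$$
\frac12<\frac{(\psi'')^2}{\psi'\psi'''}<\frac23 .
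$$

It shows that $T$ decreases and that $\nu=(1/\psi')'(A+x)$ increases. Since $\nu\to1$, we have $0<\nu\le1$. As $w$ and $T$ decrease, both $k$ and $1-w\sigma$ are positive. With a dot denoting $d/dy$,

$$
\dot w=-T,\qquad \dot T=-\lambda T\ \text{ with }0<\lambda\le\nu,\qquad \dot\tau=-\frac ky,\qquad \dot\sigma=\frac{1-w\sigma}{wy}. \tag{2.3}
$$

The bound $\lambda\le\nu$ follows by differentiating $T=\nu w$. Note also that $\sigma_1=\tau_1=1$.

**Lemma 2.7.** *For $x\ge1$ the following statements hold.*

- *(i) $\sigma\tau\ge1$ and $J\ge\tau$.*
- *(ii) $2k\le\nu\mu$.*
- *(iii) $J$ and $f$ are nonincreasing in $x$.*
- *(iv) For every $N\ge1$, we have $\tau_N^2/\tau_x\le\tau_N+w_NJ_N(\sigma_x-\sigma_N)$.*

*Proof.* (i) Let $\phi(s)=(1-e^{-xs})/(x(1-e^{-s}))$. Then $\phi(0)=1$ and

$$
(\log\phi)''=\frac1{4\sinh^2(s/2)}-\frac{x^2}{4\sinh^2(xs/2)}\ge0 .
$$

Hence $\phi(s)\phi(s')\le\phi(s+s')$, and

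$$
\Big(\frac yx\Big)^2=\Big(\int_0^\infty e^{-As}\phi\,ds\Big)^2\le\int_0^\infty se^{-As}\phi\,ds=\frac\mu{Ax}.
$$

This says $\sigma\tau\ge1$. It follows that $k-\tau(1-w\sigma)=w\sigma\tau-T\ge0$, so $J\ge\tau$.

(ii) Let $w_0=A\psi'(A)$, so that $\mu=w_0-w$. Since $d\log w/dy=-\nu$ and $\nu$ increases,

$$
\nu y\ge\log\frac{w_0}w\ge\frac{2\mu}{\mu+2w}.
$$

This rearranges to $\tau\le T+\nu\mu/2$.

(iii) We have $J=(\mu-Ty)/(y-w\chi)$. The numerator and denominator have $y$-derivatives $\lambda Ty$ and $T\chi$. So

$$
\frac{\dot J}J=T\Big(\frac\lambda k-\frac\sigma{1-w\sigma}\Big).
$$

This is nonpositive, because $\lambda\le1$ and $\sigma k\ge1-w\sigma$ by (i).

(iv) By (ii), $d\log(w/\tau^2)/dy=-\nu+2k/\mu\le0$. By (2.3), $d(1/\tau)/d\sigma=J\cdot w/\tau^2$, which is therefore nonincreasing. So $1/\tau$ is a concave function of $\sigma$, and (iv) is its tangent inequality at $\sigma_N$. ∎

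For $N\in[n,m]$ and $0\le x<N$, put

$$
\gamma_N=w_N(f_n-T_N),\qquad \varepsilon_N=f_n-f_N,\qquad \kappa_N=f_n-\gamma_m-1+v_N^2,
$$

$$
\beta_{x,N}=1-w_N\frac{\chi_N-\chi_x}{y_N-y_x}.
$$

Both $\varepsilon_N$ and $\beta_{x,N}$ are nonnegative. The scalar inequality that we need is

$$
\kappa_N\le\tau_N^2v_x^2\,\frac{y_x}{y_N}+\varepsilon_N\beta_{x,N}, \tag{2.4}
$$

where the first term on the right is read as $0$ when $x=0$.

**Lemma 2.8.** *Let $2\le n\le m\le2n-1$. If (2.4) holds for all integers $N\in[n,m]$ and all $x\in\{0\}\cup[1,N)$, then $(A,n,m)$ has a certificate.*

*Proof.* Write $\zeta=\xi-1$. Take the $\gamma_N$ above, and

$$
\eta(\xi)=\begin{cases}f_n+2\zeta\tau_n,&\xi\ge1,\\ \min\{f_n+2\zeta\tau_m,\ \xi^2+\gamma_m\},&\xi<1.\end{cases}
$$

We will use the identity

$$
\xi^2+\gamma_m-f_n-2\zeta\tau_N=(\xi-\tau_N)^2-\kappa_N. \tag{2.5}
$$

**Condition (2.1).** For real $N\ge n$ we have $f_n-2T_N\ge J_n-T_n>0$. By (2.3), $\dot\gamma_N\le-T_N(f_n-2T_N)<0$. So $\gamma_N\ge\gamma_m$, which settles $\xi<1$. The case $N=n$, $x=0$ of (2.4) gives $\kappa_n\le0$. With (2.5), this settles $\xi\ge1$.

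**Condition (2.2) for $x<N$.** Put $d=y_N-y_x$. Using $\gamma_N=w_N(J_N+\varepsilon_N)$ and $f_N=\tau_N+w_NJ_N\sigma_N$, we obtain

$$
W=W_0+d\,\big(\varepsilon_N\beta_{x,N}+\eta-f_n-2\zeta\tau_N\big),
$$

$$
W_0=\xi^2\mu_x-(2\xi-1)\tau_Ny_x+w_NJ_N(\chi_x-\sigma_Ny_x).
$$

If $x=0$, then $W_0=0$. If $x\ge1$, Lemma 2.7(iv) gives $W_0\ge\mu_x(\xi-\tau_N/\tau_x)^2$.

Suppose $\eta$ is given by one of its two linear formulas. Then $\eta\ge f_n+2\zeta\tau_N$, because $\tau_m\le\tau_N\le\tau_n$. So $W\ge0$.

Otherwise $\eta=\xi^2+\gamma_m$. For $x\ge1$, minimizing over $\xi$ and using $\tau_x\le1$ gives

$$
W_0+d(\xi-\tau_N)^2\ge\frac{\mu_xd}{\mu_x+d}\,\tau_N^2\Big(\frac1{\tau_x}-1\Big)^2\ge d\,\tau_N^2v_x^2\frac{y_x}{y_N}.
$$

For $x=0$ the left side is nonnegative. In both cases, (2.4) and (2.5) give $W\ge0$.

**Condition (2.2) for $x\ge N$.** Here $W$ is nonincreasing in $\eta$. So we may take $\eta=f_n+2\zeta c$, with $c=\tau_n$ if $\zeta\ge0$ and $c=\tau_m$ if $\zeta<0$. Since $wT\ge\nu_Nw^2$,

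$$
\frac{dW}{d\chi}=\xi^2wT-\eta w+\gamma_N\ge\nu_N(\xi w-w_N)^2+(f_n-2T_N)(w_N-w)-2\zeta(c-T_N)w .
$$

Now put $d=y_x-y_N$. We have $w_N/w-1\ge\log(w_N/w)\ge\nu_Nd$, and $W=\zeta^2\mu_N$ at $x=N$. Dropping the square and integrating with $d\chi=dy/w$ yields

$$
W\ge\mu_N\zeta^2-2(c-T_N)\zeta d+\tfrac12\nu_N(f_n-2T_N)d^2. \tag{2.6}
$$

If $\zeta<0$, all three terms are nonnegative. Indeed, Lemma 2.7(i), Jensen's inequality and $\psi'(b)<1/(b-1)$ for $b>1$ give

$$
\tau_m\ge\frac1{\sigma_m}=\frac1m\sum_{j<m}\frac A{A+j}\ge\frac A{A+(m-1)/2}\ge\frac A{A+n-1}\ge w_n\ge T_N .
$$

If $\zeta\ge0$, put $\Delta=T_n-T_N$. By Lemma 2.7,

$$
\nu_N\mu_N\ge\nu_n\mu_n+\nu_N(w_n-w_N)\ge2k_n+\Delta,\qquad f_n-2T_N\ge k_n+2\Delta .
$$

The product of these lower bounds is at least $2(k_n+\Delta)^2=2(c-T_N)^2$. So the quadratic form in (2.6) is nonnegative. ∎

We first prove (2.4) on the *limit curve*

$$
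\chi=r,\qquad y=\log(1+r),\qquad \mu=\frac r{1+r},
$$

obtained by letting $A\to\infty$ with $r=x/A$ fixed. All other quantities are defined from $\chi,y,\mu$ by the same formulas as before.

**Lemma 2.9.** *On the limit curve, (2.4) holds whenever $0<r_n\le r_N\le r_m=\rho_*r_n$ and $0\le r_x<r_N$.*

*Proof.* Direct substitution gives

$$
w=T=e^{-y}=1-\mu,\qquad T\sigma=\tau,\qquad k+v=\mu,\qquad J=\frac kv,\qquad f=\frac{\mu^2}{y-\mu}.
$$

Lemma 2.7(i) passes to the limit, so $T\le\tau^2$ and $J\ge\tau$. Also, $v=1-\int_0^1e^{-ys}ds$ is a concave function of $y$ that vanishes at $0$.

**Step 1: bounds on $f$.** Expanding in powers of $\mu$ gives $2/f=\int_0^12s(1-s\mu)^{-1}ds$. By Jensen's inequality, $f\le2-4\mu/3$. The same formula gives

$$
1-\frac{2T}f=\mu\int_0^1\frac{2s(1-s)}{1-s\mu}\,ds\ge\frac\mu3 .
$$

Since $f=\tau(1+J)\ge2\tau^2$, we obtain

$$
\tfrac23\tau^2\mu\le f-2T\le\tfrac23\mu. \tag{2.7}
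$$

In particular $J\le1$, so $k\le v$. Also $kv\le\mu^2/4$. Differentiating $f$ and using $\dot v=k/y$, we find

$$
-\frac{df}{dv}=\frac{\mu(f-2T)}{kv}\ge\frac83\tau^2,\qquad\text{hence}\qquad\varepsilon_N\ge\frac83\tau_N^2(v_N-v_n). \tag{2.8}
$$

**Step 2: a bound on $S:=v(\tau-J^2)$.** The inequality $J\le3\tau/(2+\tau)$ is equivalent to $4(\cosh y-1)\le y\sinh y+y^2$. The latter holds by comparing Taylor coefficients. Since $\mu=v(1+J)$, it follows that

$$
\frac S{\mu^2}=\frac{\tau-J^2}{v(1+J)^2}\ge\frac{\tau(3+v)}{4(3-2v)^2}\ge\frac{\tau(1+v)}{12}. \tag{2.9}
$$

**Step 3: the left side of (2.4).** In this step, quantities without a subscript are evaluated at $r_n$. We have $S=\gamma_n+1-f-v^2$, so

$$
\kappa_N=(\gamma_n-\gamma_m)-S+v_N^2-v^2 .
$$

Put $\omega=\rho_*-1$. The definition of $\rho_*$ says exactly that $\frac23\omega+\omega^2=\frac1{12}$. Since $T_m=T/(1+\omega\mu)$, (2.7) gives

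$$
\gamma_n-\gamma_m=(T-T_m)(f-T-T_m)\le\omega\mu T\Big(\frac23\mu+\omega\mu\Big)=\frac{\mu^2T}{12}.
$$

By (2.9) and $T\le\tau^2$, we get $S-(\gamma_n-\gamma_m)\ge\mu^2\tau v/6$.

By concavity, $v_N-v\le(k/y)\log(1+\omega\mu)\le\omega k\tau$. So $v_N\le\rho_*v$ and $v_N^2-v^2\le(\rho_*^2-1)\mu^2\tau/4$. Using $1-\tau_N^2\le2v_N$, we obtain

$$
(1-\tau_N^2)(v_N^2-v^2)\le\tfrac12\rho_*(\rho_*^2-1)\mu^2\tau v\le\tfrac16\mu^2\tau v .
$$

Put $\delta=1-v/v_N$, so that $0\le\delta\le1-1/\rho_*<1/10$. The estimates above give

$$
\kappa_N\le\tau_N^2(v_N^2-v^2)\le2\delta\,\tau_N^2v_N^2 .
$$

**Step 4: the right side of (2.4).** Put $t=y_x/y_N$. The number $\beta_{x,N}$ is the value of the function $v$ at $y_N-y_x$. By concavity, $v_x\ge tv_N$ and $\beta_{x,N}\ge(1-t)v_N$. By (2.8), the right side of (2.4) is at least

$$
\tau_N^2v_N^2\big[t^3+\tfrac83\delta(1-t)\big].
$$

The bracket is at least $2\delta$. This is clear for $t\le1/4$. For $t>1/4$, it follows from $\frac83\delta<\frac{27}{64}$ and the tangent inequality $t^3\ge\frac{27}{64}(t-\frac14)$. ∎

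**Lemma 2.10.** *There is an absolute constant $C$ such that the hypothesis of Lemma 2.8 holds for every $A>0$ whenever $2\le n\le m\le\max\{n,\rho_*n-C\}$.*

*Proof.* Clearly $m\le2n-1$. If $m=n$, then $\kappa_n=w_nJ_n(\sigma_n-1)-\tau_nv_n$. This is nonpositive by Lemma 2.7(iv) with $x=1$, so (2.4) holds. Assume now that $n<m\le\rho_*n-C$.

For $j\ge\max\{A,1\}$ we have $j/(A+j)^2\ge1/(4j)$. So there is an absolute constant $r_0$ such that $n\ge r_0\max\{A,1\}$ implies

$$
y_n-\mu_n=\sum_{j<n}\frac j{(A+j)^2}\ge6 .
$$

We take $C\ge r_0$, which forces $n\ge r_0$.

**Case 1: $A\le n/r_0$.** Write $y=y_n$ and $\tau=\tau_n$. Then $y\ge6$ and $1-\tau\ge6/y$. Since $w_n\chi_n\le n/(n-1)\le2$, we have $w_n\sigma_n\le2/y\le1/3$. Hence $J_n\le3\tau/2$ and $f_n\le\tau(1+3/y)$. Also $y_N\le y+1$, so

$$
1-v_N^2=\tau_N(2-\tau_N)\ge\frac{\tau y}{y+1}\Big(1+\frac6y\Big)\ge\tau\Big(1+\frac3y\Big)\ge f_n .
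$$

As $\gamma_m>0$, this gives $\kappa_N\le0$, and (2.4) follows.

**Case 2: $A>n/r_0$.** Put $r=n/A$. Then $A>1$ and $1/A\le r<r_0$. We compare each quantity at $x$ with its value on the limit curve at $x/A$. All implied constants depend only on $r_0$.

The standard expansions

$$
\psi'(b)=b^{-1}+\tfrac12b^{-2}+O(b^{-3}),\quad -\psi''(b)=b^{-2}+b^{-3}+O(b^{-4}),\quad \psi'''(b)=2b^{-3}+O(b^{-4})
$$

give $\nu=1+O(A^{-2})$. They also show that $w,T,\lambda$ agree with their limit values up to a factor $\exp(O(1/A))$, uniformly in $x$. The same then holds for the integrals

$$
y=\int w\,d\chi,\qquad \mu=\int T\,dy,\qquad \mu-Ty=\int\lambda Ty\,dy,\qquad y-w\chi=\int T\chi\,dy,
$$

and for $y_N-y_x$, because all the integrands are positive. Consequently $w,\tau,v,f,\varepsilon_N,\beta_{x,N}$ and $y_x/y_N$ differ from their limit values by $O(1/A)$.

Now write

$$
\kappa_N=(1-w_m)(f_n-1-w_m)+v_N^2-(1-\nu_m)w_m^2 .
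$$

The limit values of $1-w_m$, $f_n-1-w_m$, $v_x$, $v_N$, $\varepsilon_N$ and $\beta_{x,N}$ are all $O(r)$. So each side of (2.4) differs from its limit value by $O(r/A)$.

Lemma 2.9 proves the limit inequality with $r_m=\rho_*r$. Our actual value satisfies $m/A\le\rho_*r-C/A$. Let $T_*$ be the limit value of $T$ at $\rho_*r$. On the limit curve, passing from $\rho_*r$ to $m/A$ leaves the right side of (2.4) unchanged and lowers $\kappa_N$ by

$$
(T_m-T_*)(f_n-T_m-T_*)\ge\frac{C}{A(1+2r_0)^2}(f_n-2T_n)\ge c\,C\,\frac rA .
$$

Here $c>0$ depends only on $r_0$, by (2.7). For a sufficiently large absolute constant $C$, this gain exceeds the error. ∎

**Proof of Theorem 2.2.** By Lemmas 2.6, 2.8 and 2.10, the Hessian is negative definite at every positive solution. So every positive critical point of $L$ is a strict local maximum. Two such points would have a local minimum between them. Hence there is at most one.

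If $D>0$, the maximum of $L$ is attained at some $\theta>0$, which proves (i). If $D<0$, a positive critical point would force a local minimum between $0$ and itself, so there is none.

For $D=0$ we use an auxiliary corpus $Q$. Start from the multinomial distribution with length $n$ and probabilities $\hat p$, whose dispersion is zero. Move equal small weights from $(0,n,0,\dots)$ and $(2,n-2,0,\dots)$ to $(1,n-1,0,\dots)$. The resulting corpus $Q$ has the same $\hat p$ and negative dispersion. Mixing a small amount of $Q$ into the given corpus makes $D$ negative. By the implicit function theorem, a nondegenerate solution would survive this perturbation, which is impossible.

So $L$ has no positive critical point when $D\le0$. Since $L\to-\infty$, it is strictly decreasing. ∎

### 2.3 Proof of Theorem 2.3

We construct a corpus with $L'(0)=0<L''(0)$. A small perturbation of it brings a second solution in from infinity.

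**Lemma 2.11.** *Put $S_2(x)=\sum_{j<x}j^2$, $a_i=\mathbb E\binom{X_i}2/\hat p_i^2$ and $\bar a=\sum_i\hat p_ia_i$. Then*

$$
L''(0)=\mathbb ES_2(N)-\sum_i\frac{\mathbb ES_2(X_i)}{\hat p_i^2}+\frac1{\mathbb EN}\sum_i\hat p_i(a_i-\bar a)^2 .
$$

*Proof.* The first two terms equal $\ell_{\theta\theta}(\hat p,0)$. At this point $\ell_{p_i\theta}=-a_i$ and $\ell_{p_ip_i}=-\mathbb EN/\hat p_i$. Maximizing over $p$ adds the maximum of $-2\sum_ia_id_i-\mathbb EN\sum_id_i^2/\hat p_i$ subject to $\sum_id_i=0$. This maximum is the third term. ∎

**Proof of Theorem 2.3.** (i) Let $\epsilon>0$ be small and rational, and let $c$ range over a small closed interval centered at $c_0=2\rho^2-\rho$. Consider the following corpus. Entries are rounded so that the first two documents have length $n$ and the third has length $\lfloor\rho n\rfloor$.

| Weight | Count of word 1 | Count of word 2 | Number of further words, each occurring once |
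|---|---|---|---|
| $1-\epsilon-c\epsilon$ | $(1-\epsilon)n$ | $\epsilon n$ | $0$ |
| $c\epsilon$ | $n$ | $0$ | $0$ |
| $\epsilon$ | $\rho(1-\epsilon)^2n$ | $\rho\epsilon(1-\epsilon)n$ | $\rho\epsilon n$ |

Divide $X_1,X_2,N$ by $n$ and let $n\to\infty$, keeping the same notation for the limits. The further words have total frequency $p_0=\rho\epsilon^2+O(\epsilon^3)$. Put $Y=X_1+X_2$ and $q=\hat p_2/(1-p_0)=\epsilon+O(\epsilon^2)$. For $j=2,3$,

$$
\sum_{i=1}^2\frac{X_i^j}{\hat p_i^{\,j-1}}=\frac{Y^j\,G_j(X_2/Y)}{(1-p_0)^{j-1}},\qquad G_j(z)=\frac{z^j}{q^{j-1}}+\frac{(1-z)^j}{(1-q)^{j-1}} .
$$

We have $G_j(q)=1$ and $G_j'(q)=0$, and $G_j''=O(1/\epsilon)$ between $q$ and $\epsilon$. So $G_j(\epsilon)=1+O(\epsilon^3)$. Moreover,

$$
G_j(0)=1+(j-1)\epsilon+O(\epsilon^2),\qquad \mathbb EY^j=\mathbb EN^j-j\rho^j\epsilon^2+O(\epsilon^3),\qquad \mathbb EN^j=1+O(\epsilon).
$$

Therefore

$$
M_j:=\sum_{i=1}^2\frac{\mathbb EX_i^j}{\hat p_i^{\,j-1}}-\mathbb EN^j=\epsilon^2\big[(j-1)(c+\rho)-j\rho^j\big]+O(\epsilon^3).
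$$

Each further word has $a_i=0$ and $S_2(X_i)=0$, while $\bar a/n^2\to\frac12+O(\epsilon)$. In the last term of Lemma 2.11 we keep only these words. Uniformly in $c$, we obtain

$$
\lim_{n\to\infty}\frac D{n^2}=\frac{M_2}2=\frac{\epsilon^2}2(c-c_0)+O(\epsilon^3),
$$

$$
\lim_{n\to\infty}\frac{L''(0)}{n^3}\ge-\frac{M_3}3+\frac{\rho\epsilon^2}4+O(\epsilon^3)=\epsilon^2\Big[\rho\Big(\rho^2-\frac43\rho+\frac14\Big)-\frac23(c-c_0)\Big]+O(\epsilon^3).
$$

Since $\rho>\rho_*$, we can choose the interval so that the last bracket is positive on it. Then fix $\epsilon$ small, and take $n$ large. Now $L''(0)>0$ on the whole interval, and $D$ is negative at its left endpoint and positive at its right endpoint.

At the smallest zero of $D$ we have $\max L>L(0)$. This strict inequality persists at a slightly smaller rational $c$, where $D<0$. The profile then has a local minimum and a global maximum at positive values of $\theta$.

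(ii) Let $P$ be the corpus from (i). Let $Q$ be the auxiliary corpus from the proof of Theorem 2.2, with the same $\hat p$. For $t\in[0,1]$, let $L_t$ be the profile of $(1-t)P+tQ$.

Every $L_t'(0)$ is negative. By compactness, there are $\theta_0,b>0$ such that $L_t(\theta_0)\le L_t(0)-b$ for all $t$. The function

$$
g(t)=\max_{\theta\ge\theta_0}L_t(\theta)-L_t(0)
$$

is continuous. Taking $\theta_0$ small, we have $g(0)>0$ by (i). We have $g(1)<0$ by Theorem 2.2 with $m=n$.

Choose $t$ with $-b<g(t)<0$. The maximum over $[\theta_0,\infty)$ is then attained at some $\theta>\theta_0$. It is a local maximum of the likelihood with value below $L_t(0)$. These strict inequalities persist when the weights are replaced by nearby rational numbers. ∎

## 3. Algorithm

### 3.1 Standard Algorithm

The fixed-point iteration of Minka (2000) repeats the simultaneous update

$$
\alpha_i\ \longleftarrow\ \alpha_i\,\frac{\mathbb E\,y(\alpha_i,X_i)}{\mathbb E\,y(A,N)},\qquad i=1,\dots,K. \tag{3.1}
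$$

**Corollary 3.1.** *Under the hypothesis of Theorem 2.2, the following holds for every positive starting point. If $D>0$, the iteration converges to the maximum likelihood estimate. If $D\le0$, then $A\to\infty$ and $\alpha/A\to\hat p$.*

*For the corpus of Theorem 2.3(i), a finite maximum likelihood estimate exists, but $A\to\infty$ from a nonempty open set of starting points.*

### 3.2 Proof of Corollary 3.1

We first recall Minka's ascent argument. For any positive $\alpha'$ with sum $A'$,

$$
\log\frac{\alpha_i'+j}{\alpha_i+j}\ge\frac{\alpha_i}{\alpha_i+j}\log\frac{\alpha_i'}{\alpha_i},\qquad \log\frac{A'+j}{A+j}\le\frac{A'-A}{A+j}.
$$

These inequalities give a strictly concave lower bound for $\ell$ that is tight at $\alpha$. Its maximizer is (3.1). So each step increases $\ell$ strictly, unless $\alpha$ solves (1.1).

In the coordinates $(p,\theta)$, the update is $p_i^+=h_i/\sum_jh_j$ and $\theta^+=\theta h/\sum_jh_j$, where

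$$
h_i=\mathbb E\sum_{j<X_i}\frac{p_i}{p_i+j\theta},\qquad h=\mathbb E\sum_{j<N}\frac1{1+j\theta}.
$$

This map extends continuously to $\theta=0$, where it sends $(p,0)$ to $(\hat p,0)$. As $(p,\theta)\to(\hat p,0)$,

$$
p^+=\hat p+O(\theta),\qquad \theta^+=\theta+\Big(\frac D{\mathbb EN}+o(1)\Big)\theta^2. \tag{3.2}
$$

The iterates stay in a compact superlevel set. All their limit points have the same likelihood, and the update does not increase the likelihood at any of them. So each limit point is either a solution of (1.1) or the point $(\hat p,0)$.

Assume the hypothesis of Theorem 2.2. If $D\le0$, only $(\hat p,0)$ is possible. If $D>0$, there are two candidates with different likelihoods, so the iterates converge to one of them. By (3.2), $\theta$ increases near $(\hat p,0)$, which excludes that point.

For the corpus of Theorem 2.3(i) we have $D<0$. Start with $p$ near $\hat p$ and $\theta$ small. By (3.2), the iterates stay near $(\hat p,0)$, and $\theta^+\le\theta-c\theta^2$ for some $c>0$. Hence $\theta\to0$. ∎

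## 4. Discussion

Let $m_*(n)$ be the supremum of those $m$ for which every corpus with lengths in $[n,m]$ has at most one critical point. We have proved that

$$
\rho_*n-O(1)\le m_*(n)\le\rho_*n+o(n).
$$

Below the threshold, solutions never merge, and their number changes only at $D=0$, where the unique solution leaves for infinity.

The threshold is asymptotic. The constant $C$ produced by Lemma 2.10 is very large, and we have not determined $m_*(n)$ for individual $n$. For a given range $[n,m]$, Lemma 2.8 provides an explicit sufficient condition that involves neither the corpus nor the vocabulary. The counterexamples use a vocabulary that grows with $n$, so the threshold for fixed $K$, including the beta-binomial case $K=2$, may be larger.
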